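\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{corollary}[theorem]{\indent Corollary}
\newtheorem{definition}{\indent Definition}[section]

\newcommand{\code}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{No Small Factor Graph Raises the LP Threshold of Locally Encodable LDPC Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A code has many factor graphs, and each gives a linear-programming (LP) receiver with its own pseudoconfigurations. It is shown that, for a large class of codes, no small graph improves appreciably on the Tanner graph. Consider a binary linear code of large length $n$ whose Tanner graph has bounded check degrees and logarithmic girth, and in which all but $\eps n$ code bits can each be computed from an information set using boundedly many checks. Then, for a constant $\kappa>0$ depending on these parameters, every LP receiver with at most $\exp(n^{\kappa})$ inequalities comes within $\ell_1$ distance $5\eps n$ of each pseudoconfiguration of the Tanner graph, on average over translation by a codeword. The hidden variables of the receiver are arbitrary. Consequently, no LP receiver of size $\exp(n^{o(1)})$ has a better threshold than ordinary LP decoding for irregular LDPC ensembles which have check degrees at least three and satisfy the encoding condition of Richardson and Urbanke. Here thresholds refer to the unrounded LP output. The result holds on the binary symmetric and Gaussian channels, and for trellis-based joint equalization and decoding of scrambled transmissions. Regular ensembles of variable degree three or more are not covered. The main tool is an inequality for nonnegative functions on the Boolean cube, which transfers Sherali--Adams solutions to arbitrary linear programs without enlarging the problem.
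\end{abstract}

\section{Introduction}

Linear-programming (LP) decoding \cite{FWK} is an alternative to sum-product (SP) decoding which certifies its output whenever that output is a codeword. Flanagan \cite{Flanagan} showed how to attach an LP receiver to a general factor graph, and identified the points responsible for its failures, the \emph{pseudoconfigurations}, with the valid configurations of graph covers. These points belong to the graph and not to the code. A designer may add redundant checks, merge factors, or introduce hidden variables which are arbitrary functions of the codeword. It is natural to ask whether this freedom can be used to close the gap between LP and SP decoding of low-density parity-check (LDPC) codes. For lift-and-project hierarchies the question of improving the LP was raised in \cite{FWK,ADS}.

Negative answers are known for particular modifications. Bazzi and Audah \cite{BA} showed that redundant parity checks do not raise the LP threshold of Tanner graphs satisfying certain conditions. Ghazi and Lee \cite{GL} showed that linearly many rounds of the Sherali--Adams hierarchy \cite{SA} correct only a fraction $O(1/d)$ of errors for random regular codes of check degree $d$, and proved the same for the Lasserre hierarchy for infinitely many $d$. Arbitrary linear programs are studied in the theory of extended formulations \cite{Yannakakis}. There, Sherali--Adams lower bounds are transferred to all LPs \cite{CLRS,KMR} by planting a small instance in many ways in a much larger one. This requires the LP to handle many different graphs, whereas a receiver is built for a single code. Kothari and Lin \cite{KL} recently obtained strong semidefinite bounds in the many-graph setting. Pelleriti and Pokutta \cite{PP} obtained exponential bounds for one fixed system, under a bounded-independence hypothesis. For the codewords of a linear code this hypothesis means large dual distance, which LDPC codes do not have.

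In this paper it is shown that, for codes which can be encoded locally on a Tanner graph of bounded check degree and large girth, every small LP receiver approximately retains the pseudoconfigurations of that graph (Theorem \ref{thm:main}). This determines the best possible LP threshold exactly, at fixed degrees, for every irregular ensemble $(\lambda,\rho)$ with check degrees at least three and
\begin{equation}
\rho\big(1-\lambda(1-y)\big)<y \qquad \forall y\in(0,1) \; .
\label{eq:RU}
\end{equation}
Namely, among receivers of size $\exp(n^{o(1)})$, ordinary LP decoding has the best threshold (Theorems \ref{thm:BSC} and \ref{thm:ISI}). Condition (\ref{eq:RU}) is the main hypothesis under which Richardson and Urbanke \cite{RU} obtain linear-time encoding of optimized LDPC codes. It fails for regular ensembles of variable degree at least three, and we do not settle that case. Throughout, the polytope is fixed before the channel output is seen, and the LP output is not rounded or otherwise processed.

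The new ingredient is Theorem \ref{thm:ineq}. Like the results of \cite{GLMWZ,KMR}, it approximates the correlation of two nonnegative functions by a nonnegative combination of short conjunctions. Those results spend logarithmically many bits on each variable. Ours uses one bit and an arbitrarily small constant amount of noise, and so applies to the code itself. The use of random translations follows \cite{CLRS}, and the use of noise follows \cite{KL,PP}. Section \ref{sec:covers} adapts a construction of Charikar, Makarychev and Makarychev \cite{CMM}.

\section{LP Receivers and their Comparison}
\label{sec:receivers}

Bits take the values $\pm1$, and $\circ$ denotes the componentwise product. A binary linear code $\code$ is thus a subgroup of $\{\pm1\}^n$, with identity $\one$. We write $x^S=\prod_{i\in S}x_i$, and $\dist$ denotes $\ell_1$ distance. The transmitted codeword $c$ is uniform on $\code$.

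\begin{definition}
An \emph{LP receiver of size $R\ge1$} for $\code$ consists of a polyhedron $\cQ$, defined by $R$ inequalities and any number of equations, and an affine map $X$ such that $\cP=X(\cQ)$ satisfies $\code\subseteq\cP\subseteq[-1,1]^n$.
\end{definition}

We refer to the receiver by its polytope $\cP$. Any factor graph whose valid configurations project onto $\code$ gives such a receiver by the construction of \cite{Flanagan}. Its size is the total number of local configurations allowed by the factors. The definition also admits linear programs which do not come from factor graphs.

A \emph{Tanner graph} $\cG$ for $\code$ has a variable node for each code bit, and possibly further variable nodes for state bits. Each check node requires the product of its neighbours to be $1$. A \emph{pseudoconfiguration} of $\cG$ assigns a number $\omega_i\in[-1,1]$ to each variable node and a distribution $p_j$ on the satisfying assignments of each check $j$, such that the mean of bit $i$ under $p_j$ is $\omega_i$. The vectors $(\omega_1,\ldots,\omega_n)$ so obtained form the polytope $\cP_{\cG}$ of the \emph{canonical receiver}. This is the decoder of \cite{FWK}. It is \emph{invariant}, meaning that $c\circ\cP_{\cG}=\cP_{\cG}$ for all $c\in\code$.

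\begin{definition}
The receiver $\cP$ \emph{$\eps$-retains} an invariant receiver $\cP_0$ if
\[
\E_c\,\dist(c\circ\omega,\cP)\le\eps n \qquad \forall\omega\in\cP_0 \; .
\]
\end{definition}

This notion does not involve the channel. To apply it, suppose that the receiver maximizes $\Psi(c\circ x)$ over $x\in\cP$, where $\Psi$ is a random function independent of $c$ with
\begin{equation}
|\Psi(x)-\Psi(x')|\le\sum_i B_i|x_i-x'_i| \; , \quad \E B_i^2\le B^2 \; .
\label{eq:lip}
\end{equation}
For example, the binary symmetric channel (BSC) has output $c\circ z$, and we take $\Psi(x)=\langle z,x\rangle$. Define the \emph{excess} of the receiver by
\[
\Delta(\cP)=\E\Big[\max_{x\in\cP}\Psi(c\circ x)-\Psi(\one)\Big]\ge0 \; .
\]

\begin{proposition}\label{prop:cost}
(a) If $\cP$ $\eps$-retains $\cP_0$, then $\Delta(\cP_0)\le\Delta(\cP)+Bn\sqrt{2\eps}$.
(b) If some choice of optimum $x\in\cP$ has $\E\|x-c\|_1\le\eps n$, then $\Delta(\cP)\le Bn\sqrt{2\eps}$.
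\end{proposition}
\begin{IEEEproof}
If $x,x'$ are random points of $[-1,1]^n$ with $\E\|x-x'\|_1\le\eps n$, then $\E\|x-x'\|_2^2\le2\eps n$. By Cauchy--Schwarz, $\E|\Psi(x)-\Psi(x')|\le Bn\sqrt{2\eps}$. This gives (b). For (a), let $\omega$ maximize $\Psi$ on $\cP_0$. By invariance $\Delta(\cP_0)=\E[\Psi(\omega)-\Psi(\one)]$. Since $\omega$ is independent of $c$, a point $x\in\cP$ nearest to $c\circ\omega$ satisfies $\E\|c\circ x-\omega\|_1\le\eps n$.
\end{IEEEproof}

\section{An Inequality for Locally Consistent Distributions}
\label{sec:ineq}

A function on $\{\pm1\}^m$ is written as $a(u)=\sum_S\hat a(S)u^S$. Its norms $\|a\|_r$ are taken with respect to the uniform distribution.

\begin{definition}
A family of numbers $\varphi(S)$, $S\subseteq\{1,\ldots,m\}$, is \emph{$k$-consistent} if $\varphi(S)=0$ for $|S|>k$ and, for every set $I$ with $|I|\le k$, some distribution on $\{\pm1\}^I$ has $\E x^S=\varphi(S)$ for all $S\subseteq I$.
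\end{definition}

\begin{theorem}\label{thm:ineq}
For every $\tau\in(0,1)$ there exists $\kappa(\tau)>0$ such that, for all $m$ and $k$, every $k$-consistent $\varphi$, and all nonnegative functions $a,b$ on $\{\pm1\}^m$,
\[
\sum_S\tau^{|S|}\varphi(S)\hat a(S)\hat b(S)\ge-4e^{-\kappa(\tau)k}\|a\|_2\|b\|_2 \; .
\]
\end{theorem}

To prove this, we expand the polynomial
\[
F_{a,b}(x)=\sum_S\tau^{|S|}\hat a(S)\hat b(S)x^S
\]
one coordinate at a time. At each step, part of the expression reads the current coordinate of $x$ and the rest ignores it. A potential function shows that little weight is left on terms which read many coordinates. Throughout this section
\[
\gamma=(1-\tau)/2 \; , \quad r=2-\gamma \; , \quad \mbox{so that} \quad r-1=\tau+\gamma \; .
\]
The \emph{weight} $W$ of a finite list of pairs of functions $(a',b')$ is the sum of $\|a'\|_r\|b'\|_r$ over the list.

\subsection{Elimination of One Coordinate}

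\begin{lemma}\label{lem:step}
There exists $\beta\in(1,2)$, depending only on $\tau$, with the following property. Let $a=a_0+u_ma_1$ and $b=b_0+u_mb_1$ be nonnegative, where $a_0,a_1,b_0,b_1$ are functions on $\{\pm1\}^{m-1}$. Then there are finite lists $\cN$, $\cY_{+1}$, $\cY_{-1}$ of pairs of nonnegative functions on $\{\pm1\}^{m-1}$ such that, for both $x=\pm1$,
\begin{equation}
a_0\otimes b_0+\tau x\,a_1\otimes b_1=\sum_{\cN}a'\otimes b'+\sum_{\cY_x}a'\otimes b'
\label{eq:split}
\end{equation}
and
\begin{equation}
W(\cN)+\beta W(\cY_x)\le\|a\|_r\|b\|_r \; .
\label{eq:weight}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix an integer $J$ with $J(1-2^{-\gamma})\ge256/\gamma$, and put
\[
v_0=\gamma^24^{-J-5} \; , \qquad \beta=1+\gamma v_0/8 \; .
\]
If $a$ or $b$ is zero there is nothing to prove, so we may scale to $\|a_0\|_r=\|b_0\|_r=1$. Nonnegativity gives $|a_1|\le a_0$. Let $\alpha_a=a_1/a_0\in[-1,1]$, with $\alpha_a=0$ where $a_0=0$. Let $\E_a$ denote expectation with respect to the density $a_0^r$. Then for every function $f$,
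\begin{equation}
\|a_0f\|_r=(\E_a|f|^r)^{1/r}\le(\E_af^2)^{1/2} \; .
\label{eq:tilt}
\end{equation}
Put $v_a=\E_a\alpha_a^2$. Every quantity with subscript $a$ has an analogue with subscript $b$, and we put $v=v_a+v_b$.

For $1<r<2$ the even binomial coefficients of $r$ are nonnegative, so $\frac12[(1+\alpha)^r+(1-\alpha)^r]\ge1+\frac12r(r-1)\alpha^2$ on $[-1,1]$. Since $(1+s)^{r/2}\le1+rs/2$, this gives
\begin{equation}
\|a\|_r^2\ge1+(\tau+\gamma)v_a \; ,
\label{eq:budget}
\end{equation}
and similarly for $b$. Below, $\sigma=\sqrt\tau$ and $\xi$ is a uniform sign. An average over $\xi$ is regarded as a list of two pairs, with scalar factors absorbed into the functions. If $v=0$, we take $\cN$ to be the single pair $(a_0,b_0)$ and $\cY_x$ to be empty.

\emph{Case 1: $v\ge v_0$.} Let $\cN$ be empty, and let $\cY_x$ be
\[
\E_\xi\,(a_0+\sigma\xi a_1)\otimes(b_0+\sigma x\xi b_1) \; .
\]
Then (\ref{eq:split}) holds. By (\ref{eq:tilt}) and Cauchy--Schwarz, $W(\cY_x)^2\le(1+\tau v_a)(1+\tau v_b)$. One of $v_a,v_b$ lies in $[v_0/2,1]$, so by (\ref{eq:budget}) this is at most $(1-\gamma v_0/4)\|a\|_r^2\|b\|_r^2$. As $\beta^2(1-\gamma v_0/4)\le1$, we obtain (\ref{eq:weight}).

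\emph{Case 2: $0<v<v_0$.} We first choose a scale $h$. Put
\[
w_a(h)=h^{\gamma}\,\E_a\big[|\alpha_a|^r;\,|\alpha_a|>h\big]\le v_a \; .
\]
The integrand is $\alpha_a^2(h/|\alpha_a|)^\gamma$. Summing a geometric series, the values of $w_a(h)+w_b(h)$ at the $J$ points $h=2^j\sqrt v$, $1\le j\le J$, total at most $v/(1-2^{-\gamma})$. Hence one of these points satisfies
\begin{equation}
w_a+w_b\le\gamma v/256 \; , \quad v\le h^2\le4^Jv \; , \quad h\le\gamma/32 \; .
\label{eq:scale}
\end{equation}
Fix this $h$, and define
\[
\bar\alpha_a=\max(h,|\alpha_a|) \; , \qquad t_a=\E_a\big[\alpha_a^2;\,|\alpha_a|>h\big] \; .
\]
Put $t=t_a+t_b\le v$, $\bar a=a_0\bar\alpha_a$ and $\bar b=b_0\bar\alpha_b$. The lists $\cN$ and $\cY_x$ are, respectively, the left sides of
\begin{align*}
\E_\xi\,(a_0+\sigma\xi\bar a)\otimes(b_0-\sigma\xi\bar b)&=a_0\otimes b_0-\tau\,\bar a\otimes\bar b \; ,\\
\tau\,\E_\xi\,(\bar a+\xi a_1)\otimes(\bar b+x\xi b_1)&=\tau\,\bar a\otimes\bar b+\tau x\,a_1\otimes b_1 \; .
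\end{align*}
Adding these gives (\ref{eq:split}). All the functions are nonnegative, because $|a_1|\le\bar a\le a_0$ and $|b_1|\le\bar b\le b_0$.

Consider $\cN$. The mean $m_a=\E_a\bar\alpha_a$ satisfies $h\le m_a\le h+\sqrt v\le\gamma/16$. The variance of $\bar\alpha_a$ is at most $\E_a(\bar\alpha_a-h)^2\le t_a$. Using (\ref{eq:tilt}) and $(1-\gamma/16)^{-2}\le1+\gamma/4$,
\[
\|a_0\pm\sigma\bar a\|_r\le(1\pm\sigma m_a)\big(1+(1+\gamma/4)\tau t_a\big)^{1/2} \; .
\]
Multiplying by the corresponding bound for $b$ and averaging over $\xi$, we find
\begin{align}
W(\cN)&\le(1-\tau m_am_b)\big(1+(1+\gamma/4)\tau t/2\big)\nonumber\\
&\le1-\tau h^2+\tau t/2+\gamma v/8 \; .
\label{eq:N}
\end{align}

Next consider $\cY_x$. The function $\bar\alpha_a+\xi\alpha_a$ equals $h+\xi\alpha_a$ where $|\alpha_a|\le h$, and is at most $2|\alpha_a|$ elsewhere. Let
\[
Z_\xi^2=\E_a\big[(h+\xi\alpha_a)^2;\,|\alpha_a|\le h\big]\le4h^2 \; .
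\]
Then
\[
\|\bar a+\xi a_1\|_r^r\le Z_\xi^r+4h^{-\gamma}w_a\le8h^r \; .
\]
On $[0,8h^r]$ the derivative of $s\mapsto s^{2/r}$ is at most $16h^\gamma$. Therefore $\|\bar a+\xi a_1\|_r^2\le Z_\xi^2+64w_a$. Also $\E_\xi Z_\xi^2\le h^2+v_a-t_a$. The same bounds hold for $b$. A product is at most the mean of the two squares, so by (\ref{eq:scale}),
\begin{equation}
W(\cY_x)\le\tau h^2+\tau(v-t)/2+\gamma v/8 \; .
\label{eq:Y}
\end{equation}
In particular $W(\cY_x)\le(4^J+1)v$, and so $(\beta-1)W(\cY_x)\le\gamma v/8$. The terms in $h^2$ and $t$ cancel between (\ref{eq:N}) and (\ref{eq:Y}), leaving
\[
W(\cN)+\beta W(\cY_x)\le1+\tau v/2+3\gamma v/8 \; .
\]
On the other hand, (\ref{eq:budget}) gives
\[
\|a\|_r\|b\|_r\ge\sqrt{1+(\tau+\gamma)v}\ge1+(\tau+\gamma)v/2-v^2/8 \; .
\]
Since $v\le\gamma$, this proves (\ref{eq:weight}).
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:ineq}}

Let $\zeta=\tau/(r-1)<1$. Choose $s_0\in(0,1)$ with $2^{s_0}\zeta^{1-s_0}\le1$, and put $q=\lfloor s_0k\rfloor$. Then $\zeta^{k-q}\le2^{-q}$. Let $\cL$ be the linear functional on functions of $x\in\{\pm1\}^m$ given by $\cL(x^S)=\varphi(S)$. We must bound $\cL(F_{a,b})$ from below.

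For an assignment $\pi$ to $|\pi|\le q$ of the coordinates, let $[\pi]$ be the indicator that $x$ agrees with $\pi$, and put
\[
\mu(\pi)=\cL([\pi])+2^{-|\pi|} \; .
\]
By consistency $\cL([\pi])\ge0$. If $|\pi|<q$, then $\mu(\pi)$ is the sum of $\mu$ over the two extensions of $\pi$ to any further coordinate.

We maintain an expression of $F_{a,b}$ as a sum of terms $[\pi]F_{a',b'}$. In each term, $a',b'$ are nonnegative functions of the first $m'$ coordinates for some $m'$, and $\pi$ involves only later coordinates. Initially there is one term, with $\pi$ empty. Suppose that a term has $m'\ge1$ and $|\pi|<q$. We have
\[
F_{a',b'}=F_{a'_0,b'_0}+\tau x_{m'}F_{a'_1,b'_1} \; ,
\]
and $F$ is bilinear in its two subscripts. By (\ref{eq:split}) we may thus replace the term by the pairs of $\cN$ with the same $\pi$, and the pairs of $\cY_{\pm1}$ with $\pi$ extended by $x_{m'}=\pm1$. By (\ref{eq:weight}) and the additivity of $\mu$, this does not increase
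\[
\sum_{\mathrm{terms}}\mu(\pi)\,\beta^{|\pi|}\,\|a'\|_r\|b'\|_r \; ,
\]
whose initial value is $2\|a\|_r\|b\|_r$. After finitely many replacements every term has $m'=0$ or $|\pi|=q$.

A term with $m'=0$ is a nonnegative multiple of $[\pi]$, so $\cL$ is nonnegative on it. Consider a term with $|\pi|=q$. If $|S|\le k-q$, consistency gives $|\cL([\pi]x^S)|\le\cL([\pi])$. For every $S$ we have $|\cL([\pi]x^S)|\le1$, since $|\varphi|\le1$ and the absolute values of the coefficients of $[\pi]$ sum to $1$. The hypercontractive inequality \cite{OD} states that $\sum_S(r-1)^{|S|}\hat f(S)^2\le\|f\|_r^2$ for $1\le r\le2$. With Cauchy--Schwarz it gives
\begin{align*}
|\cL([\pi]F_{a',b'})|&\le\big(\cL([\pi])+\zeta^{k-q}\big)\|a'\|_r\|b'\|_r\\
&\le\mu(\pi)\|a'\|_r\|b'\|_r \; .
\end{align*}
Summing over these terms, $\cL(F_{a,b})\ge-2\beta^{-q}\|a\|_r\|b\|_r$. Since $r<2$ and $\beta<2$, the theorem follows with $\kappa(\tau)=s_0\ln\beta$. \hfill$\blacksquare$

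\section{Transfer of Pseudoconfigurations to an Arbitrary Receiver}
\label{sec:transfer}

Fix a linear encoder for $\code$, that is, a surjection $\{\pm1\}^m\to\code$ of the form $c_i(u)=u^{S_i}$. If $u$ is uniform then so is $c(u)$.

\begin{theorem}\label{thm:transfer}
Let $\tau\in(0,1)$, let $\varphi$ be $k$-consistent, and put $\tilde\omega_i=\tau^{|S_i|}\varphi(S_i)$. Then every LP receiver $\cP$ of size $R$ satisfies
\[
\E_c\,\dist(c\circ\tilde\omega,\cP)\le8nR^2e^{-\kappa(\tau)k} \; .
\]
\end{theorem}
\begin{IEEEproof}
Choose $p(u)\in\cQ$ with $X(p(u))=c(u)$. For scalar or vector valued $f$, define
\[
\cK f(u)=\sum_S\tau^{|S|}\varphi(S)\hat f(S)u^S \; .
\]
Since $\varphi(\emptyset)=1$, the value $\cK f(u)$ is an affine combination of the values of $f$, and $\cK$ commutes with affine maps. Hence $\cK p(u)$ satisfies the equations of $\cQ$, and $X(\cK p(u))=c(u)\circ\tilde\omega$.

Write the inequalities of $\cQ$ as $s_j\ge0$, with $s_j$ affine. Put $b_j(u)=s_j(p(u))\ge0$, so that $s_j(\cK p(u))=\cK b_j(u)$. Apply Theorem \ref{thm:ineq} to $b_j$ and the indicator of $\{\cK b_j<0\}$. It shows that the negative part of $\cK b_j$ satisfies
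\[
\E_u(\cK b_j)_-\le4e^{-\kappa(\tau)k}\|b_j\|_\infty \; .
\]
Let $u^{(j)}$ maximize $b_j$, and let $\bar p\in\cQ$ be the average of the $R$ points $p(u^{(j)})$. Then $s_j(\bar p)\ge\|b_j\|_\infty/R$. Put
\[
\eta(u)=R\sum_{j\,:\,b_j\ne0}(\cK b_j(u))_-/\|b_j\|_\infty \; ,
\]
so that $\E\eta\le4R^2e^{-\kappa(\tau)k}$. The point
\begin{equation}
\big(\cK p(u)+\eta(u)\bar p\big)/\big(1+\eta(u)\big)
\label{eq:point}
\end{equation}
satisfies every equation and inequality of $\cQ$. Its image under $X$ differs from $c(u)\circ\tilde\omega$ by at most $2\eta(u)$ in each coordinate.
\end{IEEEproof}

The \emph{Sherali--Adams receiver} $\cP_k$ consists of all $\omega\in[-1,1]^n$ for which some $k$-consistent $\varphi$ has $\omega_i=\varphi(S_i)$ whenever $|S_i|\le k$. It is invariant and has size $O(n+(2m)^k)$. For a sparse encoder, no condition on girth is needed to compare it with all other receivers.

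\begin{corollary}\label{cor:SA}
For every $\eps\in(0,1)$ and $K\ge1$ there is a constant $A$ with the following property. If $|S_i|\le K$ for all but at most $\eps n$ indices $i$, then every LP receiver of size $R$ $4\eps$-retains $\cP_k$ for all $k\ge A\ln(2R)$.
\end{corollary}
\begin{IEEEproof}
Take $\tau=1-\eps/K$. For $k\ge K$ and $\omega\in\cP_k$ we have $\|\omega-\tilde\omega\|_1\le\eps n+2\eps n$. For $A$ large, the bound of Theorem \ref{thm:transfer} is at most $\eps n$.
\end{IEEEproof}

The same argument applies to constraint satisfaction. Let $f$ be the fraction of satisfied constraints in a Boolean instance of arity $K\le k$, and suppose that $\cL(f)=\alpha$ for some $k$-consistent $\varphi$. Suppose that an LP of size $R$ has feasible points $p(u')$ and, for each $u$, an affine objective taking the values $f(u\circ u')$ at these points. At the point (\ref{eq:point}) this objective is at least $\alpha-K(1-\tau)-\eta(u)$. Hence an LP whose value is at most $\alpha-\eps$ on all these instances has size $e^{\Omega(k)}$, for fixed $\eps$ and $K$. In contrast to \cite{CLRS,KMR}, the variables and the constraint scopes are those of the original instance.

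\section{Pseudoconfigurations of Graphs of Large Girth}
\label{sec:girth}

\subsection{From Graph Covers to Consistent Distributions}
\label{sec:covers}

A pseudoconfiguration can be approximately realized on a cover of bounded degree. We now choose one copy of each node, in a locally consistent way, so that the chosen copies of adjacent nodes are usually adjacent. The method is that used for unique games in \cite{CMM}.

\begin{lemma}\label{lem:girth}
For every $d$ and $\delta>0$ there exist $\kappa_1>0$ and $g_1$ with the following property. Take any pseudoconfiguration of a Tanner graph with check degrees at most $d$ and girth at least $g\ge g_1$, and let $k=\lceil e^{\kappa_1g}\rceil$. Then there is a $k$-consistent family on the variable nodes under which each bit $i$ has mean within $\delta$ of $\omega_i$, and each check is violated with probability at most $\delta$.
\end{lemma}
\begin{IEEEproof}
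Fix an integer $M\ge2d(2^d+1)/\delta$. Label $M$ copies of each variable node $i$ by signs, so that the number of labels $+1$ is within $1$ of $M(1+\omega_i)/2$. Label $M$ copies of each check $j$ by satisfying assignments, so that each assignment occurs a number of times within $1$ of $M$ times its probability under $p_j$. As in the cover construction of \cite{Flanagan}, for each edge $ij$ we match the copies of $i$ to those of $j$. This can be done so that the labels disagree on bit $i$ for at most $2^d+1$ matched pairs.

Let $L=\lfloor(g-1)/2\rfloor$. Two nodes $w,w'$ at distance $\ell\le L$ are joined by a unique path of length at most $L$. Let $\Pi_{ww'}$ be the $M\times M$ permutation matrix obtained by composing the matchings along it. For a constant $\theta\in(0,1)$ chosen below, define a symmetric block matrix $\Sigma$ by $\Sigma_{ww'}=\theta^\ell\Pi_{ww'}$ for such pairs, and $\Sigma_{ww'}=0$ otherwise.

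We claim that, for any set $V$ of at most $k$ nodes, the principal submatrix $\Sigma_V$ has least eigenvalue at least $-k^4L\theta^L$. Let $H$ be the union of $V$ and the paths of length at most $L$ between its members. It has at most $k^2L$ nodes. Declare each edge of $H$ open independently with probability $\theta$. Let $E$ be the event that an open self-avoiding path of length $L$ starts in $V$. Such a path is determined by its endpoints, so $\Pr(E)\le k^3L\theta^L$.

If $E$ does not occur, each open component meeting $V$ is a tree, and any two members of $V$ in it are joined by an open path of length less than $L$. In this case let $Y_{ww'}=\Pi_{ww'}$ for $w,w'\in V$ in the same component, and $Y_{ww'}=0$ otherwise. If $E$ occurs, let $Y=0$. Within a tree, $\Pi_{ww'}=\Pi_{wo}\Pi_{w'o}^T$ for any fixed $o\in V$ in that tree, so $Y$ is positive semidefinite. Each block of $\Sigma_V-\E Y$ is a permutation matrix multiplied by a number in $[0,\Pr(E)]$. Thus $\Sigma_V-\E Y$ has operator norm at most $k\Pr(E)$, which proves the claim.

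Take $\kappa_1=\frac1{10}\ln(1/\theta)$. For large $g$ we have $k>d$ and $k^4L\theta^L\le1-\theta$. Then $(1-\theta)I+\theta\Sigma_V$ is the covariance matrix of centred jointly Gaussian vectors $G_w\in\mathbb{R}^M$, $w\in V$, each of which is standard. These laws agree on the intersections of different sets $V$. Choose the copy of $w$ indexed by the largest coordinate of $G_w$, and give each variable the label of its chosen copy. This defines a $k$-consistent family.

Each chosen copy is uniform, so the mean of bit $i$ is within $2/M\le\delta$ of $\omega_i$. For an edge $ij$, the cross-covariance of $G_i$ and $G_j$ is $\theta^2\Pi_{ij}$. We fix $\theta$ so close to $1$, depending only on $M$, $d$ and $\delta$, that the two chosen copies are matched with probability at least $1-\delta/(2d)$. The labels chosen at $i$ and $j$ then disagree with probability at most $\delta/d$. A union bound over the edges of check $j$ completes the proof.
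\end{IEEEproof}

\subsection{Survival of Pseudoconfigurations}

An \emph{information set} is a set $U$ of variable nodes such that every assignment to $U$ extends to exactly one valid configuration.

\begin{definition}
A Tanner graph is \emph{$(\eps,K,g)$-encodable} if it has an information set $U$ with the following properties.
\begin{itemize}
\item For all but at most $\eps n$ code bits $i$, there is a set $T_i$ of at most $K$ checks whose product is an equation $x_i=x^{S_i}$ with $S_i\subseteq U$. For $i\in U$ we take $T_i=\emptyset$ and $S_i=\{i\}$.
\item The subgraph formed by the variable nodes and the checks in $\bigcup_iT_i$ has girth at least $g$.
\end{itemize}
\end{definition}

For example, the graph of a low-density generator matrix is $(0,1,g)$-encodable if it has girth at least $g$.

\begin{theorem}\label{thm:main}
For all $d,K\ge1$ and $\eps\in(0,1)$ there exist $\kappa_2>0$ and $g_2$ with the following property. Let $\cG$ be an $(\eps,K,g)$-encodable Tanner graph for $\code$, with check degrees at most $d$ and $g\ge g_2$. Then every LP receiver for $\code$ of size at most $\exp(e^{\kappa_2g})$ $5\eps$-retains $\cP_{\cG}$.
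\end{theorem}
\begin{IEEEproof}
Let $\omega\in\cP_{\cG}$, and restrict a corresponding pseudoconfiguration to the subgraph of girth at least $g$. Apply Lemma \ref{lem:girth} with $\delta=\eps/(2K+1)$, and let $\varphi$ be the restriction of the resulting family to $U$. We use the encoder determined by $U$.

Let $i$ be a bit for which $T_i$ exists. For large $g$ we have $k\ge Kd$, so the family includes a joint distribution of all variables in the checks of $T_i$. Under it, $x_i=x^{S_i}$ except with probability $K\delta$. Hence
\[
|\varphi(S_i)-\omega_i|\le(2K+1)\delta=\eps \; .
\]
Also $|S_i|\le Kd$. With $\tau=1-\eps/(Kd)$ we obtain $|\tilde\omega_i-\omega_i|\le2\eps$. The remaining bits contribute at most $2\eps n$, so $\|\tilde\omega-\omega\|_1\le4\eps n$. Take $\kappa_2=\kappa_1/2$. Then $\ln R\le\sqrt k$, and for large $g$ the bound of Theorem \ref{thm:transfer} is at most $\eps n$.
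\end{IEEEproof}

For $g$ proportional to $\ln n$, the permitted size is exponential in a positive power of $n$.

The theorem is false for semidefinite programs, so it cannot follow from arguments which treat the two kinds of program alike. To see this, take a $6$-regular nonbipartite Ramanujan graph of logarithmic girth \cite{LPS}, with a state bit at each vertex and a code bit $x_{ij}=u_iu_j$ on each edge. Then $-\one\in\cP_{\cG}$. The adjacency eigenvalues are at least $-2\sqrt5$. Hence if the $x_{ij}$ are entries of a positive semidefinite matrix with unit diagonal, then $\langle c,x\rangle\ge-\sqrt5\,n/3$ and $\|x+c\|_1>n/4$ for every $c\in\code$.

\section{Thresholds of Irregular LDPC Ensembles}
\label{sec:ensembles}

Fix edge-perspective degree polynomials $\lambda(z)=\sum_j\lambda_jz^{j-1}$ and $\rho(z)=\sum_j\rho_jz^{j-1}$, and let $d$ bound all degrees. The graph $\cG_n$ has $n$ variable nodes, all of them code bits. It is drawn from the configuration model \cite{MCT}, conditioned on having no repeated edges. The conditioning event has probability bounded away from zero, so it preserves statements whose probability tends to one. We call the ensemble \emph{locally encodable} if all check degrees are at least three and (\ref{eq:RU}) holds.

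\subsection{Local Encoding}

\begin{proposition}\label{prop:ens}
For a locally encodable ensemble and every $\eps\in(0,1)$, there exist $K$ and $s>0$ such that $\cG_n$ is $(\eps,K,s\ln n)$-encodable with probability tending to one.
\end{proposition}
\begin{IEEEproof}
We use the greedy triangulation of \cite{RU}. In round $0$, remove each check independently with a small probability $\eta>0$. In each later round, remove every remaining check which has an edge to a variable whose other edges all lead to checks removed in earlier rounds. Designate one such variable as the \emph{pivot} of the check. Distinct checks have distinct pivots. Any other variable in a check with a pivot is either not a pivot, or is the pivot of a check removed later.

This process is erasure decoding on the transposed graph. Let $F(y)=\rho(1-\lambda(1-y))$, $y_0=1-\eta$ and $y_{t+1}=(1-\eta)F(y_t)$. By density evolution and concentration \cite{MCT}, for fixed $t\ge1$ the fraction of checks remaining after round $t$ converges in probability to
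\[
z_t=(1-\eta)\sum_jr_j\big(1-\lambda(1-y_{t-1})\big)^j \; ,
\]
where $r_j\le d\rho_j$ is the fraction of checks of degree $j$. Put $z_0=y_0$. Comparing with the formula for $y_t$ term by term gives
\[
z_t\le dy_t \; , \qquad 1-z_t\le2d(1-y_t) \; .
\]

Put $\eps'=\eps/(8d^2)$, $f_0=1-\eps'$ and $f_{j+1}=F(f_j)$. By (\ref{eq:RU}), $f_j\to0$. Since all check degrees are at least three, $F(y)=O(y^2)$, and the convergence is doubly exponential. We may therefore fix $J$ with $d^{2J+5}f_J\le\eps/4$, and then fix $\eta\le\eps'$ with $d^{2J+4}\eta\le\eps/4$. Let $t_0$ be the last $t$ with $y_t\ge1-\eps'$, and stop after round $t_1=t_0+1+J$. As $F$ is increasing, $y_{t_1}\le f_J$.

The checks with pivots form a triangular system. Substituting from the last round backwards expresses each pivot in terms of non-pivots. For a pivot from a round after $t_0$, this uses only nodes within distance $2J+2$ of it. A ball of this radius has at most $K=d^{2J+3}$ nodes. The checks without pivots now impose linear conditions on the non-pivots. There are at most $dn$ checks in all, so at most $(\eta+df_J+o(1))dn$ have no pivot. Hence there is an information set $U$ consisting of all non-pivots except a set $D$ of at most this size.

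Declare a variable exceptional in each of the following cases.
\begin{itemize}
\item It is a pivot from one of the rounds $1,\ldots,t_0$. There are at most $\eps n/4+o(n)$ of these.
\item It is within distance $2J+2$ of $D$. There are at most $\eps n/2+o(n)$ of these.
\item It is within distance $2J+2$ of a cycle of length less than $s\ln n$. In this range the expected number of cycles of length $\ell$ is at most $(2d)^\ell$, so for small $s$ there are $o(n)$ of these.
\end{itemize}
These bounds hold with probability tending to one. Every other variable lies in $U$, or is expressed in terms of $U$ by at most $K$ checks, none of which lies on a cycle of length less than $s\ln n$.
\end{IEEEproof}

\subsection{Equality of Thresholds}

A \emph{small receiver family} assigns to each graph $\cG_n$ an LP receiver for its code, of size at most $R_n$, where $\ln R_n=n^{o(1)}$. The dependence on the graph is arbitrary. A family is \emph{weakly reliable} on a channel if the optimum $x$ nearest to $c$ satisfies $\E\|x-c\|_1=o(n)$, the expectation including the choice of graph. It is \emph{strongly reliable} if this holds for the optimum farthest from $c$. In particular, a family which outputs the transmitted codeword with probability tending to one is weakly reliable.

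\begin{corollary}\label{cor:excess}
Consider a locally encodable ensemble, and a cost $\Psi$ independent of the graph and of $c$ which satisfies (\ref{eq:lip}) with $B$ fixed. Then every small receiver family has
\[
\E\Delta(\cP_{\cG_n})\le\E\Delta(\cP)+o(n) \; .
\]
If the family is weakly reliable, then $\E\Delta(\cP_{\cG_n})=o(n)$.
\end{corollary}
\begin{IEEEproof}
Fix $\eps$. By Proposition \ref{prop:ens} and Theorem \ref{thm:main}, the receiver $5\eps$-retains $\cP_{\cG_n}$ with probability tending to one, and it always $2$-retains it. Apply Proposition \ref{prop:cost} and let $\eps\to0$.
\end{IEEEproof}

\begin{theorem}\label{thm:BSC}
Consider a locally encodable ensemble. If some small receiver family is weakly reliable on the BSC with crossover probability $p'<1/2$, then the canonical receiver is strongly reliable for every crossover probability $p<p'$.
\end{theorem}
\begin{IEEEproof}
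By invariance we may take $c=\one$ for the canonical receiver. Let $z$ be the noise at level $p$, and let $\omega$ be the optimum farthest from $\one$. Let $A_\pm$ be the sum of $1-\omega_i$ over the positions with $z_i=\pm1$. Then $\langle z,\omega-\one\rangle=A_--A_+\ge0$. Obtain noise $z'$ at level $p'$ by changing each $+1$ of $z$ independently with probability $s=(p'-p)/(1-p)$. Given $z$ and the graph, the mean of $\langle z',\omega-\one\rangle$ is
\[
A_--A_++2sA_+\ge s(A_-+A_+)=s\|\omega-\one\|_1 \; .
\]
Thus $s\,\E\|\omega-\one\|_1$ is at most the mean excess of the canonical receiver at level $p'$. This is $o(n)$ by Corollary \ref{cor:excess}.
\end{IEEEproof}

The canonical receiver has size $O(n)$, so it attains the best threshold of any small receiver family.

As an illustration, take the right-regular ensembles of \cite{Shokrollahi}. Here $\rho(z)=z^{d_c-1}$ with $d_c\ge3$, and $\lambda$ is a truncation of the power series of
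\[
\Lambda(z)=1-(1-z)^{1/(d_c-1)} \; ,
\]
divided by its value $b$ at $z=1$. The series $\Lambda$ is a probability generating function, and $\lambda$ is obtained by conditioning on small values. Hence $\lambda>\Lambda$ on $(0,1)$, which is (\ref{eq:RU}). Choose the shortest truncation with $b\ge1/2$; the design rate then tends to $1/2$ as $d_c$ grows \cite{Shokrollahi}.

Under SP decoding, the Bhattacharyya parameter of the messages obeys $Z_{t+1}\le Z_0\lambda(1-\rho(1-Z_t))$, where $Z_0=2\sqrt{p(1-p)}$ \cite{Khandekar}. Since $b\lambda\le\Lambda$, we have $Z_{t+1}\le(Z_0/b)Z_t$. The SP threshold is therefore at least $0.066$ for every $d_c$. On the other hand, the canonical polytope contains the point of \cite{VK} with $\omega_i=0$ at the errors and $\omega_i=1-1/(d_c-1)$ elsewhere. Its excess is linear in $n$ when $p>1/d_c$. By Corollary \ref{cor:excess}, no small receiver family is weakly reliable for $p>1/d_c$.

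\section{Example Application: Joint Equalization and Decoding}
\label{sec:ISI}

Finally we consider the joint receiver of \cite{Flanagan} (see also \cite{KP}). As in \cite{KMM}, the codeword is scrambled by a uniform sequence $s\in\{\pm1\}^n$ known to the receiver. The transmitted word is $t=c\circ s$, and the received vector is
\[
y=Ht+\sigma w \; .
\]
Here $w$ is standard Gaussian, and $H$ is the $n\times n$ lower triangular convolution matrix of fixed real taps $h_0,\ldots,h_L$, with $h_0h_L\ne0$. The case $L=0$ is the binary-input Gaussian channel, on which scrambling has no effect.

The joint LP consists of the channel trellis and a polytope $\cP$ for the code, coupled through the bit marginals. We keep the trellis and allow $\cP$ to be any LP receiver for $\code$, chosen independently of $s$. Since the trellis constraints are cycle-free, their solutions are the marginals of distributions on paths. The joint LP therefore maximizes $\Psi(c\circ x)$ over $x\in\cP$, where
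\[
\Psi(x)=\max_Z\ -\E_Z\|y-H(t\circ Z)\|_2^2
\]
and $Z$ ranges over random vectors in $\{\pm1\}^n$ with mean $x$.

\begin{theorem}\label{thm:ISI}
Consider a locally encodable ensemble on this channel. If the joint LP built from some small receiver family is weakly reliable at noise level $\sigma'$, then the joint LP built from the canonical receiver is strongly reliable at every $\sigma\in(0,\sigma')$.
\end{theorem}
\begin{IEEEproof}
The function $\Psi$ depends only on $(t,w)$, which is independent of $c$ and the graph. The mean of $Z$ can be moved from $x$ to $x'$ by changing each coordinate $i$ with probability $|x_i-x_i'|/2$. Hence (\ref{eq:lip}) holds with $B_i=O(1+\sum_{j=i}^{\min(i+L,n)}|y_j|)$. By Corollary \ref{cor:excess}, the canonical receiver has mean excess $o(n)$ at level $\sigma'$.

At level $\sigma$, let $\omega$ be the maximizer of $\Psi$ on $\cP_{\cG_n}$ farthest from $\one$, and let $Z$ attain $\Psi(\omega)$. Put $e=t\circ Z-t$ and $A=\E_Z\|He\|_2^2$. Then
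\[
0\le\Psi(\omega)-\Psi(\one)=2\sigma\,\E_Z\langle w,He\rangle-A \; .
\]
With the same $t$, $w$ and $Z$, the right side at level $\sigma'$ is at least $(\sigma'/\sigma-1)A$. Hence $\E A=o(n)$. Since $\|\omega-\one\|_1=\E_Z\|e\|_1$, it remains to count the nonzero entries of $e$. For $L=0$ each contributes $4h_0^2$ to $\|He\|_2^2$, and we are done.

Let $L\ge1$, and fix a window length $N$. The nonzero entries of $He$ have squares at least some constant $\delta>0$. So at most $N\|He\|_2^2/\delta+N$ positions $i$ either exceed $n-N$ or have $(He)_j\ne0$ for some $i<j\le i+N$. Consider any other position with $e_i\ne0$. The equations $(He)_j=0$ determine $e_{i+1},\ldots,e_{i+N}$ from the nonzero state $(e_{i-L+1},\ldots,e_i)$, which has fewer than $3^L$ possible values. Since $h_L\ne0$, the state stays nonzero, so at least $\lfloor N/L\rfloor$ of these entries are nonzero. Each nonzero entry forces $t_j=-e_j/2$. Thus $i$ belongs to a set which depends only on $t$, and which contains any given position with probability at most $3^L2^{-\lfloor N/L\rfloor}$. It follows that
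\[
\limsup_{n\to\infty}\frac1n\,\E\|\omega-\one\|_1\le2\cdot3^L2^{-\lfloor N/L\rfloor} \; .
\]
Letting $N\to\infty$ completes the proof.
\end{IEEEproof}

\end{document}
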